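# ADAPTIVE UNBIASED CLIENT SAMPLING UNDER ARBITRARY AVAILABILITY: MINIMAX REGRET WITH AN ITERATED LOGARITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive client samplers in federated learning (FL) learn which clients to call so that the global estimate has small variance. With $N$ clients, $T$ rounds and communication budget $K$, the K-Vib sampler has static regret $\tilde{\mathcal O}(N^{1/3}T^{2/3}/K^{4/3})$, provided that every client can be reached in every round. We remove this requirement. In our model an arbitrary set of at most $m$ clients is available in each round, and the benchmark is the best fixed vector of importance weights, renormalized on that set. For $2K\le m$ and $TK\ge N^2/m$, we prove that the minimax regret over oblivious sequences is

$$\Theta\Big(\big(N\log^*(N/m)\big)^{1/3}\,T^{2/3}/K^{4/3}\Big),$$

where $\log^*$ is the iterated logarithm. We also give an efficient sampler, P-Vib, for adaptive adversaries and all horizons. Its regret is $\mathcal O\big(N^{1/3}T^{2/3}K^{-4/3}\log^{2/3}(2N/m)\big)$. Under full availability this is the K-Vib bound without logarithmic factors. Both samplers use only the norms of the uploaded updates.

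## 1 INTRODUCTION

Cross-device federated learning trains a model $x\in\mathbb R^d$ on the data of $N$ clients by solving

$$\min_x\ f(x):=\sum_{i=1}^N\lambda_i f_i(x),\tag{1}$$

where $f_i$ is the loss of client $i$ and $\lambda_i\ge0$ is its weight. Methods such as FedAvg (McMahan et al., 2017) alternate between local training on a few clients and aggregation on the server. Devices are often offline or busy, so the server must choose from whichever clients are present. Algorithm 1 shows the protocol. Its aggregation weights $\lambda_i^t\ge0$ may equal $\lambda_i$ or include a correction for availability.

---

**Algorithm 1** FedAvg with Unbiased Sampling from Available Clients

For $t=1,\dots,T$:

1. The server observes the available set $A_t\subseteq[N]$, with $|A_t|\le m$.
2. It chooses $p^t$ and puts each $i\in A_t$ into $S^t$ independently with probability $p_i^t$.
3. Each $i\in S^t$ trains locally from $x^t$ and uploads its update $g_i^t$.
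4. The server sets $d^t=\sum_{i\in S^t}\lambda_i^tg_i^t/p_i^t$ and $x^{t+1}=x^t-\eta_gd^t$.

---

Choosing $p^t$ to reduce the variance of $d^t$ is an online problem with partial feedback (Borsos et al., 2018; El Hanchi & Stephens, 2020). The closest result to ours is Theorem 3.4 of Zeng et al. (2023). It states that, when $A_t=[N]$ for all $t$ and $TK\ge N$, their K-Vib sampler has expected static regret $\tilde{\mathcal O}(N^{1/3}T^{2/3}/K^{4/3})$.

Much less is known when clients can be absent. Zeng et al. (2023, Appendix E.1) sketch an extension for a known availability distribution. Zhao et al. (2025) discuss an extension of their mirror descent sampler and leave its analysis open. We know of no earlier regret bound for this problem under arbitrary availability.

Our samplers learn a ratio for each *pair* of clients, and the ratios need not be consistent with any weight vector. This leads to three results.

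**An efficient sampler for arbitrary availability.** P-Vib retains the rate $N^{1/3}T^{2/3}/K^{4/3}$, up to a factor $\log^{2/3}(2N/m)$, even when availability and feedback both react to the server's choices (Theorem 3.2). The case $m=N$ strengthens Theorem 3.4 of Zeng et al. (2023) to a bound with leading constant 10 and no logarithm.

**The minimax rate.** On oblivious sequences, a second sampler reduces the extra factor to $(\log^*(N/m))^{1/3}$ (Theorem 3.3). This sampler is not computationally efficient.

**A matching lower bound.** No sampler can improve the dependence on $N$, $T$ or $K$, or remove the iterated logarithm (Theorem 4.1).

## 2 PRELIMINARIES

We first describe the variance and the benchmark, and then define regret. Throughout, $K\le m\le N$ are positive integers with $m\ge2$. The letters $c,C$ denote positive absolute constants. For $x\ge1$, $\log^*x$ is the least integer $r\ge1$ such that the $r$-fold natural logarithm of $x$ is at most $1$.

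### 2.1 UNBIASED SAMPLING FROM AN AVAILABLE SET

A vector $p\in(0,1]^{A_t}$ is *feasible* if $\sum_ip_i\le K$. For $i\in A_t$, let $g_i^t$ be the update that $i$ would upload, and define its feedback as $\pi_t(i):=m\lambda_i^t\|g_i^t\|$. The estimate $d^t$ has mean $\bar d^t:=\sum_{i\in A_t}\lambda_i^tg_i^t$. By independence, its variance is

$$\mathbb V_t(p^t)=\frac1{m^2}\Big(\ell_t(p^t)-\sum_{i\in A_t}\pi_t^2(i)\Big),\qquad\ell_t(p):=\sum_{i\in A_t}\frac{\pi_t^2(i)}{p_i}.\tag{2}$$

**Definition 2.1** (Fixed-weight sampling). A vector $w\in(0,\infty)^N$ prescribes the probabilities

$$p_i^{w,t}:=\min\Big\{1,\ \frac{Kw_i}{\sum_{j\in A_t}w_j}\Big\},\qquad i\in A_t.\tag{3}$$

The rule (3) depends on $w$ only through the ratios $w_j/w_i$. The following inequality allows us to replace these ratios by a more general matrix. For reciprocal matrices it is known from the theory of pairwise comparisons (Stein & Mizzi, 2007).

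**Lemma 2.2** (Pairwise ratios respect the budget). *Let $X$ be a positive matrix indexed by $A$, with $X_{ij}X_{ji}\ge1$ for all $i,j\in A$. Then its row sums $r_i$ satisfy $\sum_{i\in A}1/r_i\le1$.*

### 2.2 ADAPTIVE CLIENT SAMPLING AS ONLINE OPTIMIZATION

**Assumption 2.3** (Bounded feedback). *For a known $G$, we have $\pi_t(i)\le G$ for all $t$ and $i\in A_t$. The feedback of round $t$ is determined before $S^t$ is drawn.*

The server observes $\pi_t(i)$ only for $i\in S^t$. An *oblivious* sequence $(A_t,\pi_t)_{t\le T}$ is fixed in advance. An *adaptive* adversary may use the whole past, and may see $p^t$ before choosing $\pi_t$. The regret is the excess cumulative variance

$$\mathrm{Regret}(T):=\frac1{m^2}\Big(\sum_{t=1}^T\ell_t(p^t)-\mathcal L^*\Big),\qquad\mathcal L^*:=\inf_w\sum_{t=1}^T\ell_t(p^{w,t}).\tag{4}$$

**Remark.** Suppose that $A_t=[N]$ and $m=N$. Every feasible $p$ with sum $K$ arises from (3) by taking $w=p$, and every rule (3) is dominated by such a $p$. Hence (4) is exactly the static regret of Zeng et al. (2023). For general $A_t$, the choice $w=p$ gives $p_i^{w,t}\ge p_i$. Our benchmark is therefore at least as strong as any fixed probability vector restricted to the available clients.

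## 3 METHODOLOGY OF THE P-VIB SAMPLER

We first turn a matrix of ratios into sampling probabilities. We then give two ways to learn the matrix, one efficient and one minimax optimal. Finally, we state the consequence for FedAvg. Deferred proofs are in Appendices B–D.

### 3.1 PAIRWISE PROBABILITIES AND THE GAIN FROM MIXING

Suppose that in round $t$ the server holds a matrix $X$ on $A_t$ as in Lemma 2.2. Define

$$r_i:=\sum_{j\in A_t}X_{ij},\qquad u_i:=\max\{1,r_i/K\},\qquad\chi_i:=\mathbb I\{r_i>K\}.\tag{5}$$

For a parameter $\theta\in(0,1/2]$, the server uses any feasible $p^t$ with

$$\text{Mixing strategy:}\qquad p_i^t\ \ge\ \frac{1-\theta}{u_i}+\frac{\theta K}{m}.\tag{6}$$

The right side is feasible by Lemma 2.2. Its entries can be raised until their sum is $\min\{K,|A_t|\}$. We write

$$a_t(i):=\pi_t^2(i)/G^2,\qquad\hat a_t(i):=a_t(i)\,\mathbb I\{i\in S^t\}/p_i^t.$$

**Lemma 3.1** (Gain from mixing). *Let $B_t:=\sum_{i\in A_t}a_t(i)u_i/p_i^t$. Then*

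$$(1-\theta)\frac{\ell_t(p^t)}{G^2}\le\sum_{i\in A_t}a_t(i)u_i-\frac{\theta K}{m}B_t.\tag{7}$$

*Proof.* Multiply (6) by $a_t(i)u_i/p_i^t$ and sum over $i$. $\square$

**Remark.** We parametrize $X$ so that the second moment of the gradient estimate is at most a multiple of $B_t$. The negative term in (7) then cancels the cost of partial feedback.

### 3.2 LEARNING THE RATIOS WITH PARTIAL FEEDBACK

**An efficient sampler.** Let $\mathcal Z$ be the set of antisymmetric matrices in $[-1,1]^{N\times N}$, and put

$$\psi(y):=\big(y+\sqrt{1+y^2}\big)^2,\qquad b:=\frac1{2\sqrt\theta},\qquad\beta:=\Big\lceil\log_2\frac{2N}m\Big\rceil.$$

Since $\psi(y)\psi(-y)=1$, each $Z\in\mathcal Z$ gives a valid matrix $X_{ij}=\psi(bZ_{ij})$. We learn $Z$ by follow-the-regularized-leader (FTRL). This requires a domain $\mathcal M$, a linear map $Z(\cdot)$ taking $\mathcal M$ into $\mathcal Z$, a regularizer $\Psi$, and a size parameter $D$. There are two options.

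- **Euclidean.** Take $\mathcal M=\mathcal Z$, $Z(M)=M$, $\Psi(M)=\|M\|_F^2/4$ and $D=N^2/4$.
- **Log-determinant.** Put $\gamma=2m\beta$. For a $2N\times2N$ matrix $M$, let $Z(M)$ be its upper right $N\times N$ block. The domain consists of the symmetric $M$ with entries in $[-\beta,\beta]$, $I+M/\gamma\succ0$ and $Z(M)\in\mathcal Z$. Take $\Psi(M)=-\gamma^2\log\det(I+M/\gamma)$ and $D=6Nm\beta^2$.

---

**Algorithm 2** P-Vib Sampler

Set $\theta=(16D/(mTK))^{1/3}$ and $\eta=\theta^2K^2/(8m)$. If $\theta>1/2$, always use $p_i^t=\min\{1,K/|A_t|\}$. Otherwise, for $t=1,\dots,T$:

1. Compute $M_t=\arg\min_{M\in\mathcal M}\{\Psi(M)+\eta\sum_{s<t}\langle\hat H_s,Z(M)\rangle\}$ and $Z_t=Z(M_t)$.
2. Set $X_{ij}=\psi(bZ_{t,ij})$ on $A_t$, and choose $p^t$ by (5) and (6).
3. Draw $S^t$ and receive its feedback.
4. Set $\hat H_{t,ij}=(b/K)\,\chi_i\,\hat a_t(i)\,\psi'(bZ_{t,ij})$ for $i,j\in A_t$, and zero elsewhere.

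---

**Theorem 3.2** (Expected regret under arbitrary availability). *Under Assumption 2.3, for every $T\ge1$ and every adaptive adversary, P-Vib satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le\frac{G^2N^{1/3}T^{2/3}}{K^{4/3}}\cdot\begin{cases}28\,\beta^{2/3}&\text{(log-determinant)},\\10\,(N/m)^{1/3}&\text{(Euclidean)}.\end{cases}$$

**Remark.** The Euclidean update has a closed form: $Z_{t,ij}$ is $\eta\sum_{s<t}(\hat H_{s,ji}-\hat H_{s,ij})$ clipped to $[-1,1]$. It takes $\mathcal O(m^2)$ operations per round. The log-determinant update is a convex determinant-maximization program with $\mathcal O(N^2)$ variables, which we treat as solved exactly.

**A minimax optimal sampler.** The second construction averages learners over subpopulations of about $N/m$ clients. Each learner acts only when exactly two of its clients are available, so it faces a two-client problem.

For a given pair, the comparator may want a much larger probability for the lighter client than the learner does. The comparator then pays heavily on the other client, which permits a large learning rate. As a result, all discrepancies in log-ratio between $z$ and $e^z$ can be handled together at a constant cost per client. About $\log^*(N/m)$ such ranges suffice.

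**Theorem 3.3** (Minimax upper bound). *Let $TK\ge N^2/m$. There is a sampler that, on every oblivious sequence obeying Assumption 2.3, satisfies*

$$\mathbb E[\mathrm{Regret}(T)]\le C\,G^2\,\frac{\big(N\log^*(N/m)\big)^{1/3}\,T^{2/3}}{K^{4/3}}.$$

For $m=N$, the condition on the horizon is $TK\ge N$, as for K-Vib.

### 3.3 CONVERGENCE ANALYSIS IN FEDAVG

Let $\mathbb V^*:=\inf_w\sum_t\mathbb V_t(p^{w,t})$ be the cumulative variance of the best fixed weights along the realized run. The standard descent argument gives the following bound.

**Corollary 3.4** (Non-convex convergence). *Let $f$ be $L$-smooth and bounded below, and let $\eta_g\le1/L$. Then Algorithm 1 satisfies*

$$\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|^2\le\frac{2(f(x^1)-\inf f)}{\eta_gT}+\frac1T\sum_t\mathbb E\|\bar d^t-\nabla f(x^t)\|^2+\frac{L\eta_g}{T}\,\mathbb E\big[\mathbb V^*+\mathrm{Regret}(T)\big].$$

**Remark.** The middle term is the error of the aggregate of all available clients. The feedback here depends on earlier samples through $x^t$, so it is the adaptive guarantee of Theorem 3.2 that bounds the regret term.

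## 4 OPTIMALITY

**Theorem 4.1** (Minimax lower bound). *Let $2K\le m\le N$ and $TK\ge N^2/m$. For every sampler there is an oblivious sequence with $|A_t|\le m$ and feedback in $\{0,G\}$ on which*

$$\mathbb E[\mathrm{Regret}(T)]\ge c\,G^2\,\frac{\big(N\log^*(N/m)\big)^{1/3}\,T^{2/3}}{K^{4/3}}.$$

Theorems 3.3 and 4.1 determine the minimax regret in this range up to an absolute constant. The constant may not be taken to absorb $\log^*(N/m)$, so changing availability has an unbounded price, although it grows very slowly.

**Remark.** In the construction, a client appears beside a sequence of reference blocks of decreasing weight. Beside one random block it has a short burst of feedback, which the server cannot anticipate. If there are $V$ blocks, the burst determines the client's benchmark weight only up to a factor of order $V$. That leaves room to repeat the experiment with about $\log V/\log\log V$ blocks. The number of repetitions is of order $\log^*(N/m)$.

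## 5 CONCLUSION AND FUTURE WORK

The K-Vib rate, including its speed-up in $K$, extends to arbitrary availability at the minimax price $(\log^*(N/m))^{1/3}$. We do not know whether this exact price can be attained efficiently, or against adaptive adversaries. In those settings we have the factor $\log^{2/3}(2N/m)$, which is optimal when $N/m$ is bounded. The exact rate for $TK<N^2/m$ also remains open. The results are theoretical, and P-Vib has not been tested experimentally.

# Appendices

## A RELATED WORK

**Online Variance Reduction.** For $K=1$ and full availability, Borsos et al. (2018) proved a pseudo-regret bound of $74G^2N^{1/3}T^{2/3}$. Their bound on expected regret against adaptive adversaries has additional logarithmic factors. We take uniform mixing and importance-weighted feedback from that work and from Zeng et al. (2023). El Hanchi & Stephens (2020) and Zhao et al. (2025) study dynamic regret under full availability. Carpentier & Munos (2012) proved a lower bound with the analogous exponents for stratified sampling, and Lemma C.2 is a testing argument of the same kind.

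**Client Sampling in FL.** Chen et al. (2020) derive the optimal independent sampling probabilities when all update norms are known. Ribero et al. (2022) treat Markovian availability and asymptotically optimize a variance bound over long-run participation rates. We assume no availability model and compare actual variances over a finite horizon.

**Sleeping Bandits and Matrix Prediction.** Sleeping bandits have changing action sets and bounded linear losses (Kleinberg et al., 2010; Saha et al., 2020). Our losses are nonlinear and unbounded. Lemma B.1 combines the log-determinant regularizer of Christiano (2014) with the dyadic decomposition of triangular matrices used by Hazan et al. (2012). We stop that decomposition at blocks of size $m$. The auxiliary sequence in Appendix C.1 is a device of Nemirovski et al. (2009).

**Calibration and Expert Constructions.** Lemma C.1 chooses actions by a one-step minimax argument, as in approachability and calibration (Blackwell, 1956; Foster & Vohra, 1998). Its branching experts are in the spirit of Ben-David et al. (2009). Its large, asymmetric learning rates are related to those used for apple tasting (Helmbold et al., 2000).

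## B USEFUL LEMMAS

### B.1 FEASIBILITY: PROOF OF LEMMA 2.2

Put $x_i=1/r_i$. By the AM–GM inequality,

$$\sum_ix_i=\sum_{i,j}x_i^2X_{ij}=\frac12\sum_{i,j}\big(x_i^2X_{ij}+x_j^2X_{ji}\big)\ge\Big(\sum_ix_i\Big)^2.\qquad\square$$

### B.2 ONLINE PREDICTION OF MONOTONE MATRICES

Call a matrix *local* if it is supported on $A\times A$ for some $A$ with $|A|\le m$. Call $Z^*$ *monotone* if $Z^*_{ij}=\varphi(v_j-v_i)$, where $v\in\mathbb R^N$ and $\varphi$ is odd, continuous and nondecreasing, with limits $\pm1$.

**Lemma B.1.** *Run step 1 of Algorithm 2, with either regularizer, on any local matrices $H_1,\dots,H_T$. Then, for every monotone $Z^*$,*

$$\sum_t\langle H_t,Z_t-Z^*\rangle\le\frac D\eta+\eta\sum_t\|H_t\|_F^2.$$

*Proof.* The minimizers exist because the domains are bounded and the log-determinant regularizer diverges at the open part of its boundary. We will verify two properties:

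- (i) $\nabla^2\Psi(M)[E,E]\ge\frac12\|Z(E)_{A\times A}\|_F^2$ whenever $|A|\le m$.
- (ii) Some $M^*\in\mathcal M$ has $Z(M^*)=Z^*$ and $\Psi(M^*)-\min\Psi\le D$.

These imply the lemma. Let $Q_t(M)=\Psi(M)/\eta+\sum_{s<t}\langle H_s,Z(M)\rangle$. Let $\Delta$ be the restriction of $Z_{t+1}-Z_t$ to the block supporting $H_t$. The optimality of $M_t$ and (i) give

$$Q_{t+1}(M_{t+1})-Q_t(M_t)\ge\langle H_t,Z_t\rangle+\langle H_t,\Delta\rangle+\frac{\|\Delta\|_F^2}{4\eta}\ge\langle H_t,Z_t\rangle-\eta\|H_t\|_F^2.$$

Now sum over $t$, and use $Q_{T+1}(M_{T+1})\le Q_{T+1}(M^*)$ together with (ii).

Both properties are immediate in the Euclidean case, so consider the log-determinant.

**Proof of (i).** Put $W=\gamma I+M$, and let $\mathcal I\subseteq[2N]$ consist of the two copies of $A$. The principal submatrix $W_{\mathcal I}$ has operator norm at most $\gamma+2m\beta=2\gamma$. For symmetric $E$, let $E'$ agree with $E$ on $\mathcal I\times\mathcal I$ and vanish elsewhere. Then

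$$\|W^{1/2}E'W^{1/2}\|_F^2=\operatorname{tr}(E'WE'W)\le4\gamma^2\|E'\|_F^2.$$

By Cauchy–Schwarz,

$$\|E'\|_F^2=\operatorname{tr}(E'E)\le2\gamma\|E'\|_F\,\|W^{-1/2}EW^{-1/2}\|_F.$$

Therefore

$$\nabla^2\Psi(M)[E,E]=\gamma^2\|W^{-1/2}EW^{-1/2}\|_F^2\ge\tfrac14\|E'\|_F^2\ge\tfrac12\|Z(E)_{A\times A}\|_F^2.$$

**Proof of (ii).** On $\mathcal M$ we have $\Psi(M)\ge-\gamma\operatorname{tr}M\ge-4Nm\beta^2$. It remains to find $M^*$ with $\Psi(M^*)\le2Nm$.

Let $s$ have distribution function $(1+\varphi)/2$. Define $Y^s_{ij}=1$ if $v_i+s\le v_j$, and $Y^s_{ij}=-1$ otherwise. Then $Z^*=\mathbb E\,Y^s$.

Fix $s$, and call the first $N$ indices of $[2N]$ rows and the last $N$ columns. Sort all indices, giving row $i$ the key $v_i+s$ and column $j$ the key $v_j$, with rows first in ties. Thus $Y^s_{ij}=1$ exactly when row $i$ precedes column $j$. Cut the list into at most $2^\beta$ consecutive blocks of size at most $m$. Make these blocks the leaves of an ordered binary tree of depth at most $\beta$.

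For each internal node define

$$\xi=\mathbf 1_{\text{left rows}}+\mathbf 1_{\text{right columns}},\qquad\xi'=\mathbf 1_{\text{right rows}}-\mathbf 1_{\text{left columns}},$$

where left and right refer to its two subtrees. Let $P\succeq0$ be the sum of $\xi\xi^\top+\xi'\xi'^\top$ over internal nodes. Its diagonal entries are at most $\beta$, so all its entries lie in $[-\beta,\beta]$. Its entry at row $i$ and column $j$ is $Y^s_{ij}$ if they lie in different blocks, and zero otherwise.

Let $F$ be the symmetric matrix holding the remaining row–column entries of $Y^s$. It has at most $m$ nonzero entries in each line, all equal to $\pm1$. Hence

$$\operatorname{tr}F=0,\qquad\|F\|_{\rm op}\le m\le\gamma/2,\qquad\|F\|_F^2\le2Nm.$$

The matrix $M^s=P+F$ has entries in $[-\beta,\beta]$, and satisfies $Z(M^s)=Y^s$ and $I+M^s/\gamma\succ0$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\Psi(M^s)\le-\gamma^2\log\det(I+F/\gamma)\le\|F\|_F^2\le2Nm.$$

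By convexity, $M^*=\mathbb E\,M^s$ has the required properties. $\square$

## C DETAILED PROOFS OF THE REGRET BOUNDS

By scaling, take $G=1$. Uniform weights show that

$$\mathcal L^*\le Tm^2/K.\tag{8}$$

We write $\mathbb E_t$ for expectation given everything determined before $S^t$ is drawn, including $a_t$.

### C.1 EXPECTED REGRET OF P-VIB: PROOF OF THEOREM 3.2

We prove that $\mathbb E[\mathrm{Regret}(T)]\le6\theta T/K$. The theorem then follows from $6\cdot96^{1/3}<28$ and $6\cdot4^{1/3}<10$. If $\theta>1/2$, uniform sampling has regret at most $T/K$, so assume $\theta\le1/2$.

The function $\psi$ is the square of a positive convex function, so it is convex. Also,

$$0<\psi'(y)=\frac{2\psi(y)}{\sqrt{1+y^2}}\le4\sqrt{\psi(y)}.$$

Define the convex function

$$h_t(Z):=\sum_{i\in A_t}a_t(i)\max\Big\{1,\frac1K\sum_{j\in A_t}\psi(bZ_{ij})\Big\}.$$

Then $h_t(Z_t)=\sum_ia_t(i)u_i$, and $H_t:=\mathbb E_t\hat H_t$ is a subgradient of $h_t$ at $Z_t$.

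**Bounding the comparator.** Given $w$, let $Z^w_{ij}$ be $b^{-1}\sinh\big(\frac12\log(w_j/w_i)\big)$ clipped to $[-1,1]$. This matrix is monotone. Since $\psi(\sinh(x/2))=e^x$ and $\psi(-b)\le1/(4b^2)=\theta$, we have $\psi(bZ^w_{ij})\le w_j/w_i+\theta$. Consequently,

$$h_t(Z^w)\le\ell_t(p^{w,t})+\theta m^2/K.\tag{9}$$

**Bounding the second moment.** Using $a_t(i)\le1$ and $r_i\le Ku_i$,

$$\mathbb E_t\|H_t-\hat H_t\|_F^2\le\mathbb E_t\|\hat H_t\|_F^2\le\frac{16b^2}{K^2}\sum_{i\in A_t}\frac{a_t(i)^2r_i}{p_i^t}\le\frac{4B_t}{\theta K}.\tag{10}$$

**Handling adaptivity.** Let $Z'_t$ be the FTRL iterates for the local matrices $H_t-\hat H_t$. They are used only in the analysis. For every $w$, convexity gives

$$h_t(Z_t)-h_t(Z^w)\le\langle\hat H_t,Z_t-Z^w\rangle+\langle H_t-\hat H_t,Z'_t-Z^w\rangle+\langle H_t-\hat H_t,Z_t-Z'_t\rangle.$$

Lemma B.1 bounds the sums of the first two terms on every sample path, simultaneously for all $w$. The last term does not involve $w$ and has conditional mean zero. With (9) and (10), we obtain

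$$\mathbb E\Big[\sum_th_t(Z_t)-\mathcal L^*\Big]\le\frac{\theta Tm^2}K+\frac{2D}\eta+\frac{8\eta}{\theta K}\,\mathbb E\sum_tB_t.$$

**Summary.** Since $8\eta/(\theta K)=\theta K/m$, the last term cancels against the negative term in (7). Using (8) and the value of $\theta$,

$$(1-\theta)\,\mathbb E[\mathrm{Regret}(T)]\le\frac{2\theta T}K+\frac{16D}{m\theta^2K^2}=\frac{3\theta T}K.\qquad\square$$

### C.2 THE TWO-CLIENT GAME

Fix an integer $J\ge2$. Put $\theta=J^{-2}$ and $q_k=k^2\theta$ for $k\in[J]$. Consider a game on a population of $n\ge2$ clients, with a bounded number of steps. Each step runs as follows.

1. The environment presents an unordered pair of clients.
2. The learner announces a distribution over actions $(i,j,k)$, where $(i,j)$ is an ordering of the pair and $k\in[J]$. The action sets $X_{ij}=1/q_k$ and $X_{ji}=q_k$.
3. Knowing this distribution and the past, the environment declares at most one member of the pair the *winner*.
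4. An action is drawn with fresh randomness. Let $y$ and $y'$ indicate that $i$ and $j$ win, respectively. The learner loses $y/q_k+y'q_k$, and a weight vector $w$ loses $yw_j/w_i+y'w_i/w_j$.

**Lemma C.1.** *Let $\Gamma(n):=\log^*n+(\log n)/\log(e/\theta)$. There is a learner whose expected regret against each fixed $w$ is at most*

$$C\theta\,\mathbb E[\text{number of wins}]+Cn\Gamma(n)/\theta.$$

*Proof.* For the action $(i,j,k)$, write $q=q_k$ and $z=\log(w_i/w_j)-\log q$. The regret of the step is $\phi(z)/q$, where

$$\phi(z):=y(1-e^{-z})+q^2y'(1-e^z).$$

Put $\phi_\perp:=q^2y'-2y$. Then

$$\phi(z)-\phi_\perp=y(3-e^{-z})-q^2y'e^z.\tag{11}$$

We construct a potential that dominates the regret, and then show that the learner can keep it small.

**Windows.** Let $z_0=-3$, $z_1=5$, and $z_{r+1}=e^{z_r}$ for $r\ge1$. Let $R$ be the least $r\ge1$ with $z_r\ge\log n$. Then

$$R\le\log^*n,\qquad\sum_{1\le r<R}z_r\le2\log n.$$

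Define $I_r=[z_r,z_{r+1})$ for $0\le r<R$, and $I_R=[z_R,\infty)$. At level $k$, the *score* of an integer $d$ is $d/k^2-\log q_k$.

**Experts.** For each $k\in[J]$ and $0\le r\le R$, keep a finite list of weighted experts. Its total weight $\Omega_{k,r}$ is initially $1$.

For $r<R$, an expert is a forest on the population. Each edge $(i,j)$ carries an integer, interpreted as a difference $P_i-P_j$. The labels determine $P_i-P_j$ whenever $i$ and $j$ lie in the same tree. The expert *fires* on $(i,j)$ if they lie in the same tree and the score $\zeta$ of $P_i-P_j$ belongs to $I_r$. Initially the list contains only the forest without edges.

For $r=R$, the experts are the distinct sets

$$\{(i,j):\text{the score of }P_i-P_j\text{ lies in }I_R\},\qquad P\in\mathbb Z^n,$$

with equal initial weights. Such an expert fires on the pairs in its set. Each set is determined by an ordering of $2n$ numbers, so there are at most $(2n)!$ of them.

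**Updates.** An action $(i,j,k)$ changes only the lists of level $k$. Each expert in those lists receives a payoff $F$:

| | fires | does not fire |
|---|---|---|
| $r=0$ | $\phi(\zeta)$ | $\phi_\perp$ |
| $r\ge1$ | $3y-e^{z_r-1}q^2y'$ | $0$ |

Its weight is multiplied by $e^{\eta_{k,r}F}$, where

$$\eta_{k,0}=e^{-12},\qquad\eta_{k,r}=\tfrac18\min\{z_r,L_k\}\ \ (r\ge1),\qquad L_k:=\log(e/q_k).$$

Next, if $y=1$ and $r<R$, each forest in which $i$ and $j$ are disconnected produces children and itself remains in the list. There is one child for each integer $d$ with score in $I_r$, obtained by adding the edge $(i,j)$ with label $d$. Each child receives the parent's weight divided by $2k^4z_{r+1}^2$. A parent has at most $2k^2z_{r+1}$ children, so this operation multiplies $\Omega_{k,r}$ by at most $1+y/(k^2z_{r+1})$.

The potential, which starts at zero, is

$$\Phi:=\sum_{k,r}\frac{\log\Omega_{k,r}}{q_k\eta_{k,r}}+\sum_{\text{past steps}}\frac{e^6(y+q_k^2y')}{k^2q_k}.$$

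In the second sum, $k$ is the level played at that step.

**Step 1: regret is at most $\Phi+Cn\Gamma(n)/\theta$ on every path.** Fix $k$ and put $P_i=\lfloor k^2\log w_i\rfloor$. At a step of level $k$, the score $\zeta$ of $P_i-P_j$ satisfies $|\zeta-z|\le k^{-2}$.

We follow one expert in each list. For $r=R$, follow the expert defined by $P$. For $r<R$, start with the empty forest. Whenever $y=1$, $\zeta\in I_r$, and $i,j$ are disconnected in the followed forest, *move* to its child with label $P_i-P_j$. Each list has at most $n-1$ moves, and all followed labels agree with $P$.

Let $F_r^*$ be the payoff of the followed expert, before any move. We claim that

$$\phi(z)\le\sum_{r=0}^RF_r^*+\frac{e^6(y+q^2y')}{k^2}+3\cdot\mathbb I\{\text{a move occurs}\}.\tag{12}$$

Only the expert whose window contains $\zeta$ can fire, so there are three cases.

- *Expert $0$ fires.* Then $z,\zeta\in[-4,6]$, where $|\phi'|\le e^6(y+q^2y')$. This gives (12).
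- *An expert $r\ge1$ fires.* Then $F_0^*=\phi_\perp$ and $z\ge z_r-1$. By (11), $\phi(z)\le F_0^*+F_r^*$.
- *No expert fires.* The payoffs sum to $\phi_\perp$. The right side of (11) is nonpositive if $y=0$ or $\zeta<-3$. Otherwise it is at most $3$, and a move occurs.

The final weight of the followed expert is at least $\exp(\eta_{k,r}\sum F_r^*-c_{k,r})$, where

$$c_{k,r}=n\log(2k^4z_{r+1}^2)\ \ (r<R),\qquad c_{k,R}=2n\log(2n).$$

This weight is at most $\Omega_{k,r}$. Dividing (12) by $q_k$ and summing over all steps therefore bounds the regret by

$$\Phi+\sum_k\frac1{k^2\theta}\Big(3nR+\sum_r\frac{c_{k,r}}{\eta_{k,r}}\Big).$$

Since $\log z_{r+1}=z_r$ for $r\ge1$, and $z_R\ge\log n$,

$$\frac{c_{k,r}}{\eta_{k,r}}\le Cn\log(ek)\cdot\begin{cases}1,&r=0,\\1+z_r/L_k,&1\le r<R,\\1+(\log n)/L_k,&r=R.\end{cases}$$

Moreover, $\log(e/\theta)=L_k+2\log k\le2L_k\log(ek)$. The expression in parentheses is thus at most $Cn\log^2(ek)\,\Gamma(n)$. Step 1 follows because $\sum_k\log^2(ek)/k^2<\infty$.

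**Step 2: the potential grows by at most $C\theta$ per win in expectation.** The potential does not change when nobody wins. Consider the finite zero-sum game in which the learner chooses an action, the environment chooses one of the two winners, and the payoff is the increase of $\Phi$. By the minimax theorem, it suffices to find, for each distribution of the winner, an action with expected increase at most $C\theta$.

Order the pair as $(i,j)$ so that the winning probabilities satisfy $\alpha\le\alpha'$. Choose the least $k$ with $\alpha\le q_k^2\alpha'$, which exists because $q_J=1$. Write $q=q_k$, $s=q^2\alpha'$ and $\alpha=(1-\delta)s$. Minimality gives $1-\delta\ge(1-1/k)^4$, so $0\le\delta\le4/k$.

By $\log x\le x-1$, the multiplicative update increases $\eta_{k,r}^{-1}\log\Omega_{k,r}$ by at most a weighted average of $(e^{\eta_{k,r}F}-1)/\eta_{k,r}$. We bound the expectation of this quantity for each expert, abbreviating $\eta=\eta_{k,r}$.

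*Lists $r\ge1$.* An expert that does not fire contributes zero. For one that fires, $1-e^{-x}\ge\frac12\min\{x,1\}$ gives

$$\mathbb E[e^{\eta F}-1]\le s\Big(e^{3\eta}-1-\tfrac12\min\{\eta e^{z_r-1},q^{-2}\}\Big).$$

This is nonpositive, because $z_r\ge5$ and $q\le1$ imply

$$e^{3\eta}-1\le3\eta e^{3z_r/8}\le\tfrac12\eta e^{z_r-1},\qquad e^{3\eta}-1\le\tfrac32q^{-1/2}-1\le\tfrac12q^{-2}.$$

*List $r=0$.* Here $|\eta F|\le1$, so $(e^{\eta F}-1)/\eta\le F+\eta F^2$. If the expert fires, then $\zeta\in[-3,5)$ and

$$\mathbb EF=s\big(2-e^\zeta-e^{-\zeta}-\delta(1-e^{-\zeta})\big)\le s\big(-\zeta^2+e^3\delta|\zeta|\big),\qquad\mathbb EF^2\le2e^{10}s\zeta^2.$$

Hence $\mathbb E[F+\eta F^2]\le s(-\zeta^2/2+e^3\delta|\zeta|)\le e^6s\delta^2/2$. If it does not fire, then $\mathbb EF=s(2\delta-1)$ and $\mathbb EF^2\le5s$. Hence $\mathbb E[F+\eta F^2]\le s(2\delta-\frac12)\le2s\delta^2$. Both bounds are at most $Cs/k^2$.

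*Remaining terms.* Creating children adds at most $\sum_{r<R}\alpha/(k^2z_{r+1}\eta_{k,r})\le Cs/k^2$ to the expected increase of $q\Phi$. The second sum in $\Phi$ adds at most $2e^6s/k^2$.

Altogether, the expected increase of $\Phi$ is at most $Cs/(k^2q)\le Cq/k^2=C\theta$. The learner announces a minimax distribution of this finite game at each step. Then $\mathbb E\Phi\le C\theta\,\mathbb E[\text{number of wins}]$, and Step 1 completes the proof. $\square$

### C.3 MINIMAX UPPER BOUND: PROOF OF THEOREM 3.3

Put $\bar n=N/m$ and $\tau=TK/N$, so that $\tau\ge\bar n\ge\log^*\bar n$. Choose

$$J=1+\big\lfloor(\tau/\log^*\bar n)^{1/6}\big\rfloor,\qquad\theta=J^{-2}\le1/4.$$

Then $\theta$ is within a factor $4$ of $(\log^*\bar n/\tau)^{1/3}$. Also $\log(e/\theta)\ge c\log\bar n$, and hence $\Gamma(\bar n)\le C\log^*\bar n$.

**The sampler.** For each $U\subseteq[N]$ with $|U|\ge2$, keep a copy of the learner of Lemma C.1 on the population $U$. Let $\sigma$ be the law of a random subset that contains each client independently with probability $1/m$.

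In round $t$, copy $U$ is *awake* if $|U\cap A_t|=2$. It is then given this pair and announces a distribution over actions. For distinct $i,j\in A_t$, let $X^t_{ij}$ be the mean of $X_{ij}$ when $U$ is drawn from $\sigma$ conditionally on $U\cap A_t=\{i,j\}$ and the action is drawn from that copy's distribution. Set $X^t_{ii}=1$. Cauchy–Schwarz gives $X^t_{ij}X^t_{ji}\ge1$. The server chooses $p^t$ from $X^t$ by (5) and (6).

After sampling, each awake copy selects one member $i$ of its pair uniformly at random. That member is declared the winner with probability

$$(1-1/m)^{m-|A_t|}\cdot\frac{\theta K}m\,\chi_i\,\hat a_t(i),$$

and otherwise nobody wins. This number is observable, and it is at most $1$ by (6). The copy then draws its action and updates. Each copy thus plays the game of Appendix C.2.

**Averaging the regrets.** Fix $w$, and define

$$\mathcal R_t:=\sum_{i,j\in A_t}\chi_i\,a_t(i)\big(X^t_{ij}-w_j/w_i\big),\qquad\nu:=\frac{\theta K}{2m^3}\Big(1-\frac1m\Big)^{m-2}\ge\frac{\theta K}{2em^3}.$$

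The event $U\cap A_t=\{i,j\}$ has $\sigma$-probability $m^{-2}(1-1/m)^{|A_t|-2}$. Therefore the $\sigma$-average of the copies' conditional expected regrets in round $t$ is exactly $\nu\mathcal R_t$. The corresponding average number of wins is at most $\nu m^2$.

The function $\Gamma$ is nondecreasing and satisfies $\Gamma(2x)\le\Gamma(x)+2$. Hence $\Gamma(x)\le\Gamma(\bar n)+2x/\bar n$. Under $\sigma$ we have $\mathbb E|U|=\bar n$ and $\mathbb E|U|^2\le2\bar n^2$, so

$$\sum_{|U|\ge2}\sigma(U)\,|U|\,\Gamma(|U|)\le5\bar n\Gamma(\bar n).$$

Averaging Lemma C.1 over $U$ and dividing by $\nu$ gives

$$\mathbb E\sum_t\mathcal R_t\le Cm^2\Big(\theta T+\frac{N\log^*\bar n}{K\theta^2}\Big).\tag{13}$$

**Summary.** The function $r\mapsto\max\{1,r/K\}$ has subgradient $\chi_i/K$ at $r_i$. Together with (7), this yields

$$(1-\theta)\,\ell_t(p^t)\le\ell_t(p^{w,t})+\mathcal R_t/K.$$

The sequence is oblivious, so we may let a deterministic $w$ approach the infimum in (4). By (8) and (13),

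$$\mathbb E[\mathrm{Regret}(T)]\le\frac{CT}K\Big(\theta+\frac{\log^*\bar n}{\tau\theta^2}\Big)\le\frac{CT}K\Big(\frac{\log^*\bar n}\tau\Big)^{1/3}.\qquad\square$$

### C.4 MINIMAX LOWER BOUND: PROOF OF THEOREM 4.1

Put $h=\lfloor m/2\rfloor\ge m/3$, $\kappa=h/K\ge1$ and $\tau=TK/N\ge N/m$. We draw a sequence and a comparator $w$ at random, independently of the sampler. A lower bound on the average regret then holds for at least one deterministic sequence.

**Cells.** A *cell* with parameters $(V,\Lambda,\varepsilon)$ consists of $\Lambda$ consecutive rounds with a fixed available set. This set contains $h$ *anchors*, whose feedback is $1$, and at most $h$ *probes*. At the start of the cell, each probe independently becomes *active* with probability $1/V$. An active probe has independent Bernoulli$(V\varepsilon^2)$ feedback during the cell. An inactive probe has feedback $0$.

We say that $w$ *fits* the cell if the anchors have a common weight and each probe's weight relative to it, denoted $v_i$, satisfies

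$$v_i\in[64\varepsilon,\ V\varepsilon/64]\ \text{ if }i\text{ is active},\qquad v_i\le\varepsilon/64\ \text{ otherwise}.\tag{14}$$

**Lemma C.2.** *Suppose that $V\ge4096$, $V\varepsilon\le1$ and $V\Lambda\varepsilon^3\le\kappa/4$, and that $w$ fits the cell almost surely. Conditionally on the history before the cell,*

$$\mathbb E\sum_{t\in\text{cell}}\big(\ell_t(p^t)-\ell_t(p^{w,t})\big)\ge\frac{\kappa\varepsilon\Lambda}{16}\cdot(\text{number of probes}).$$

*Proof.* All sums over $i$ below range over the probes.

*The comparator.* No probability in (3) is truncated, since $v_i\le1$ and $K\le h$. Thus

$$\ell_t(p^{w,t})=\frac{h+\sum_iv_i}K\Big(h+\sum_i\frac{a_t(i)}{v_i}\Big)\le\frac{h^2}K+\kappa\sum_i\Big(v_i+\frac{2a_t(i)}{v_i}\Big).$$

By (14), each summand has expectation at most

$$\frac\varepsilon{64}+\frac1V\Big(\frac{V\varepsilon}{64}+\frac{2V\varepsilon^2}{64\varepsilon}\Big)=\frac\varepsilon{16}.$$

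*The sampler.* By Cauchy–Schwarz, the anchors cost at least $h^2/(K-\sum_ip_i^t)\ge h^2/K+\kappa^2\sum_ip_i^t$. With $x_{t,i}=\kappa p_i^t$, this gives

$$\ell_t(p^t)\ge\frac{h^2}K+\kappa\sum_i\Big(x_{t,i}+\frac{a_t(i)}{x_{t,i}}\Big).$$

It remains to show that $\mathbb E\sum_t(x_{t,i}+a_t(i)/x_{t,i})\ge\varepsilon\Lambda/8$ for each probe $i$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws given that $i$ is inactive and active, respectively, and put $\Sigma=\sum_tx_{t,i}$. Under $\mathbb P_1$, the feedback $a_t(i)$ is independent of $p^t$. Since $\sum_t1/x_{t,i}\ge\Lambda^2/\Sigma$, the expectation in question is at least

$$\tfrac12\,\mathbb E_0\Sigma+\varepsilon^2\Lambda^2\,\mathbb E_1[1/\Sigma].$$

If $\mathbb E_0\Sigma\ge\varepsilon\Lambda$, we are done. Otherwise, Markov's inequality gives $\mathbb P_0(\Sigma\le4\varepsilon\Lambda)\ge3/4$.

Couple the two runs by using the same sampler randomness and the same feedback for all other clients. Within the cell, they agree until $i$ is sampled in a round where its active feedback is $1$. This has probability at most $V\varepsilon^2\,\mathbb E_0\Sigma/\kappa\le1/4$. Hence $\mathbb P_1(\Sigma\le4\varepsilon\Lambda)\ge1/2$, and the second term is at least $\varepsilon\Lambda/8$. $\square$

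Now define $V_1=4096$ and $V_{s+1}=4096\,V_s^{V_s+1}$.

**Case $N/m<V_1^4$.** Use one cell with $h$ probes and

$$V=V_1,\qquad\Lambda=T,\qquad\varepsilon=\min\big\{1/V,\ (\kappa/(4VT))^{1/3}\big\}.$$

Choose weights satisfying (14). Since $N/m$ is bounded and $\tau\ge1$, we have $\varepsilon\ge c\tau^{-1/3}$. Lemma C.2 gives regret at least $\kappa\varepsilon Th/(16m^2)\ge cT\tau^{-1/3}/K$. This proves the theorem in this case, because $\log^*(N/m)$ is bounded.

**Case $N/m\ge V_1^4$: parameters.** Let $\bar s$ be the largest $s$ with $V_s^4\le N/m$. Since $V_{s+1}^4\le\exp(\exp V_s)$, we have $\log^*(N/m)\le2\bar s+3$. Put

$$g=\Big\lfloor\frac N{2h}\Big\rfloor\ge V_{\bar s}^4,\qquad Q=\Big\lfloor\frac T{\bar sg}\Big\rfloor,\qquad\varepsilon=\Big(\frac\kappa{4Q}\Big)^{1/3}.$$

We have $T/(\bar sg)\ge2\tau/\bar s\ge V_{\bar s}$, so $Q\ge V_{\bar s}$ and $Q\ge T/(2\bar sg)$. Using $N/(4h)\le g\le N/(2h)$,

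$$\frac{\bar s}{16\tau}\le\varepsilon^3\le\frac{\bar s}{4\tau}\le V_{\bar s}^{-3}.\tag{15}$$

Thus, for every $s\le\bar s$, the parameters $(V_s,\lfloor Q/V_s\rfloor,\varepsilon)$ satisfy the numerical conditions of Lemma C.2.

**The sequence.** Build a tree with its root at level $\bar s$ and its leaves at level $0$. A node at level $s\ge1$ has $V_s+1$ ordered children and owns $V_s$ blocks of $h$ anchors. By induction on the level, the tree has at most $V_{\bar s}^2$ nodes. There are fewer blocks than nodes, so the anchors number at most $hV_{\bar s}^2\le N/2$. Place $gh\le N/2$ further clients, the probes, at the root.

Run stages $s=\bar s,\dots,1$. In stage $s$, divide the probes at each level-$s$ node into groups of size $h$, and send the leftover probes to the last child. Process the groups one after another. Each group passes through $V_s$ cells with parameters $(V_s,\lfloor Q/V_s\rfloor,\varepsilon)$, and cell $j$ uses the node's $j$-th anchor block. A probe that is active in cell $j$ leaves the group after that cell and moves to child $j$. Probes that are never active move to the last child.

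Each stage has between $g-V_{\bar s}^2\ge g/2$ and $g$ groups. Each group takes between $Q/2$ and $Q$ rounds. The construction therefore uses at most $T$ rounds, and we fill the remaining rounds with zero feedback.

**The comparator.** Give the root the value $1$. If a level-$s$ node has value $\omega$, give its $j$-th child the value $\omega_j=\omega V_s^{-(j-1)}$. Give the anchors in its $j$-th block the weight $64\omega_j/(V_s\varepsilon)$. Each probe receives the value of its final leaf as its weight. Unused clients receive arbitrary weights.

By induction and the definition of $V_{s+1}$, all leaves below a level-$s$ node of value $\omega$ have values in $[4096\,\omega/V_{s+1},\ \omega]$. A probe that is active in cell $j$ of stage $s$ therefore has weight in $[4096\,\omega_j/V_s,\ \omega_j]$. A probe that is present but inactive in that cell ends below a later child, so its weight is at most $\omega_j/V_s$. Dividing by the anchor weight gives exactly (14). Hence $w$ fits every cell.

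**Summary.** A member of a group is still present in cell $j$ with probability $(1-1/V_s)^{j-1}\ge1/e$. The expected number of pairs consisting of a round and a probe present in it is thus at least

$$\bar s\cdot\frac g2\cdot h\cdot\frac Q2\cdot\frac1e\ge\frac{hT}{8e}.$$

Summing Lemma C.2 over all cells and using (15),

$$\mathbb E[\mathrm{Regret}(T)]\ge\frac1{m^2}\cdot\frac{\kappa\varepsilon}{16}\cdot\frac{hT}{8e}\ge\frac{cT}K\Big(\frac{\log^*(N/m)}\tau\Big)^{1/3}.\qquad\square$$

## D PROOF OF THE CONVERGENCE GUARANTEE

Smoothness and (2) give

$$\mathbb E_tf(x^{t+1})\le f(x^t)-\eta_g\langle\nabla f(x^t),\bar d^t\rangle+\frac{L\eta_g^2}2\big(\|\bar d^t\|^2+\mathbb V_t(p^t)\big).$$

Apply $-2\langle u,v\rangle=\|u-v\|^2-\|u\|^2-\|v\|^2$ and $L\eta_g\le1$ to obtain

$$\|\nabla f(x^t)\|^2\le\frac{2\big(f(x^t)-\mathbb E_tf(x^{t+1})\big)}{\eta_g}+\|\bar d^t-\nabla f(x^t)\|^2+L\eta_g\mathbb V_t(p^t).$$

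Take expectations and average over $t$. Corollary 3.4 follows because $\sum_t\mathbb V_t(p^t)=\mathbb V^*+\mathrm{Regret}(T)$. $\square$

## E FURTHER DISCUSSIONS

### E.1 WHY RENORMALIZING K-VIB IS NOT ENOUGH

K-Vib estimates weights proportional to the square root of each client's cumulative squared feedback. Under changing availability, these weights confuse frequent presence with large updates.

For example, take $K=1$ and unit feedback, and let $A_t$ alternate between $\{1,2\}$ and $\{1,3\}$. The cumulative weights are asymptotically proportional to $(\sqrt2,1,1)$. They cost $2+3/\sqrt2>4$ per round, whereas uniform weights cost $4$. So even exact knowledge of the cumulative weights leads to linear regret.

### E.2 SCOPE OF THE RESULTS

The benchmark (3) does not redistribute probability lost by truncation at $1$. Redistribution makes no difference to the benchmark under full availability, and it does not change the rule for weights that satisfy $Kw_i\le\sum_{j\in A_t}w_j$ in every round. Otherwise it defines a stronger benchmark, for which we claim no upper bound.

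All minimax statements concern bounded feedback. The lower bound does not exclude faster rates when the feedback is also required to converge at a prescribed speed.
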